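# A SHORT CONVERGENCE PROOF FOR THE MAJORIZE-MINIMIZE LINE SEARCH WITH BARRIER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chouzenoux, Moussaoui and Idier introduced a majorize-minimize line search for criteria that contain a barrier, and proved the convergence of nonlinear conjugate gradient methods based on it. We give a short, self-contained proof of their convergence theorems. The assumptions are theirs: a bounded level set on which the gradient is Lipschitz, uniform bounds on the curvature of the majorants, and strong convexity when the conjugacy formula involves the Hestenes-Stiefel denominator. Two inequalities replace the analysis of the stepsize. A lemma valid for every conjugacy formula then shows that the directions must tend to infinity in norm if the gradient stays away from zero. The argument covers nonlinear concave constraints and invokes no external convergence theorem.

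**Key words.** barrier function, line search, majorize-minimize algorithm, nonlinear conjugate gradient

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction

We consider the problem

$$\min_{x\in\mathcal C}\ \big(F(x)=P(x)+\mu B(x)\big),\qquad \mathcal C=\{x\in\mathbb R^n \mid c_i(x)>0,\ i=1,\dots,m\},\tag{1.1}$$

where the functions $c_i:\mathbb R^n\to\mathbb R$ are concave and $F$ is differentiable on the open convex set $\mathcal C$. The term $\mu B$ is a *barrier*, in the sense that

$$\max\{F(x),\|\nabla F(x)\|\}\to+\infty\quad\text{when $x$ tends to a point of }\partial\mathcal C.\tag{1.2}$$

This includes criteria that blow up at the boundary, as with $B=-\sum_i\log c_i$, and entropy-like criteria for which only the gradient does. A descent method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad g_k^Td_k<0,\qquad g_k=\nabla F(x_k).\tag{1.3}$$

In [2], Chouzenoux, Moussaoui and Idier compute $\alpha_k$ by a fixed number $J\ge1$ of majorize-minimize (MM) iterations, with majorants made of a parabola and a logarithm. They assume a bounded level set, a Lipschitz gradient around it, and uniform bounds on the majorant curvature. Their main result [2, Th. 5.2] is that $\liminf\|g_k\|=0$, whatever $J$, for a two-parameter family of conjugate gradient methods. It covers the Polak-Ribière-Polyak (PRP) and Liu-Storey (LS) formulas and, for strongly convex $F$, the Hestenes-Stiefel (HS) formula. Under further hypotheses, [2, Th. 5.3] treats the PRP+, Fletcher-Reeves (FR) and Dai-Yuan (DY) formulas.

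We prove both theorems under the same assumptions, together with the Zoutendijk condition on which they rest. As in [2], the DY formula is considered only when its denominator does not vanish. The proof of the main theorem consists of Property 4.1, Lemma 5.1 and a few lines that combine them. It also removes the restriction to linear constraints pointed out in [2, Rem. 1].

Earlier proofs are discussed in §2, and the line search is described in §3. The two stepsize inequalities are proved in §4 and the convergence theorems in §5. Finally, §6 checks the assumptions on a problem with quadratic constraints.

## 2. Proof strategies

**2.1. Stepsize analysis.** The proof in [2, §4] follows the treatment of quadratic majorants by Labat and Idier [10]. It bounds the first MM iterate on both sides from its closed form. It then compares each later iterate with the first, again on both sides, and obtains the Armijo condition from a logarithmic inequality. This takes four lemmas and three properties.

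We retain only the recursion behind the upper bound [2, Lem. 4.2]. The decrease of $F$ is obtained by evaluating the first majorant at one trial point, at most halfway to the boundary, as in the Cauchy point argument for trust regions [12]. Neither the closed form, nor the Armijo condition, nor a lower bound on the stepsize is needed.

Our comparisons refer to version 4 of [2]. The abstract of the later journal article [3] also specifies linear constraints, but we have not examined its full text or the later revisions of [2].

**2.2. Conjugate gradient methods.** For the remainder of the proof, [2] refers to [10] for the two-parameter family, to [9] for PRP+, and to [6] for FR and DY. We give direct arguments, with several known ingredients.

- Showing that the conjugacy coefficient $\beta_k$ tends to zero, so that the directions are bounded, is the plan used for closed-form stepsizes in [15, 1, 10].
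- Applying identity (5.5) to two consecutive slopes is an idea of Dai et al. [4], who work with Wolfe line searches.
- The estimate under strong convexity goes back to [13], and the DY identity (5.7) is from [5].
- Conditions on products of the $\beta_k$ appear in [7], and trigonometric relations between successive directions in [14].
- Recently, [11] treated FR and DY with Wolfe steps by means of telescoping coefficients, a convergent product and the harmonic series.

Our simplification lies in the order of the argument. We first show that failure of convergence forces $\|d_k\|\to\infty$, whatever the formula. Then $\beta_k\to0$ follows at once for the whole family, with no sufficient descent estimate. For FR and DY, one orthogonal projection replaces the usual growth estimates.

## 3. The MM line search

Fix $x\in\mathcal C$ and a descent direction $d$. Let $f(\alpha)=F(x+\alpha d)$ on $[0,\bar\alpha)$, where $\bar\alpha\in(0,+\infty]$ is the step to the boundary of $\mathcal C$. The stepsize of [2] is $\alpha^J$, where

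$$\alpha^0=0,\qquad \alpha^{j+1}=\operatorname*{arg\,min}_{[0,\bar\alpha)}h^j,\qquad j=0,\dots,J-1,\tag{3.1}$$

and $h^j$ is a majorant of $f$ on $[0,\bar\alpha)$ of the form

$$h^j(\alpha)=f(\alpha^j)+(\alpha-\alpha^j)\dot f(\alpha^j)+\frac{m^j}{2}(\alpha-\alpha^j)^2+\gamma^j\Big[(\bar\alpha-\alpha^j)\log\frac{\bar\alpha-\alpha^j}{\bar\alpha-\alpha}-\alpha+\alpha^j\Big].\tag{3.2}$$

Here $m^j\ge0$ and $\gamma^j>0$ if $\bar\alpha$ is finite. Otherwise $m^j>0$, and all terms containing $\gamma^j$ are omitted.

**3.1. The minimizer.** The function $h^j$ is strictly convex and tends to $+\infty$ at $\bar\alpha$, so (3.1) is well defined. Its derivative is

$$\dot h^j(\alpha)=\dot f(\alpha^j)+(\alpha-\alpha^j)\,w^j(\alpha),\qquad w^j(\alpha)=m^j+\frac{\gamma^j}{\bar\alpha-\alpha},\tag{3.3}$$

where $w^j$ is nondecreasing. Majorization gives

$$f(\alpha^{j+1})\le h^j(\alpha^{j+1})\le h^j(\alpha^j)=f(\alpha^j).\tag{3.4}$$

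Since $\dot h^0(0)<0$, we have $\alpha^1>0$ and $f(\alpha^1)<f(0)$. For $j\ge1$, it follows that $h^j(0)\ge f(0)>h^j(\alpha^j)$. Thus $\alpha^{j+1}$ is always positive, and it is the zero of $\dot h^j$ computed in [2, §3.2].

**3.2. Construction of the majorant.** The theorems below hold for any majorants of the form (3.2), so they do not depend on this subsection. For completeness, we verify the particular choice made in [2]. The next lemma is a variant of the optimal curvature result of [8]. Write $R_b(\alpha)=b(\alpha)-b(\alpha^j)-(\alpha-\alpha^j)\dot b(\alpha^j)$.

**LEMMA 3.1.** *Let $b,\varphi$ be $C^2$ on $[0,\bar\alpha)$, with $\ddot\varphi>0$ and $r=\ddot b/\ddot\varphi$ nonincreasing. Set $\kappa=R_b(0)/R_\varphi(0)$ if $\alpha^j>0$, and $\kappa=r(0)$ if $\alpha^j=0$. Then $R_b\le\kappa R_\varphi$ on $[0,\bar\alpha)$.*

*Proof.* We have $R_b(0)=\int_0^{\alpha^j}s\,\ddot b(s)\,ds$, and likewise for $\varphi$. By the mean value theorem, $\kappa=r(z)$ for some $z\in[0,\alpha^j]$. Hence $e=\kappa R_\varphi-R_b$ is concave on $[0,z]$ and convex on $[z,\bar\alpha)$. It is nonnegative on the second interval because $e(\alpha^j)=\dot e(\alpha^j)=0$. It is nonnegative on the first because $e(0)=0$ and $e(z)\ge0$. □

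Suppose that $\mu>0$ and that $P(x+\alpha d)$ has a quadratic tangent majorant at $\alpha^j$ with curvature $m_p\ge0$. Suppose also that

$$B(x+\alpha d)=\sum_t\psi_t(u_t),\qquad u_t=a_t+\alpha\delta_t,\qquad \bar\alpha=\min_{\delta_t<0}z_t,\qquad z_t=-a_t/\delta_t,$$

where $a_t>0$ and each $\psi_t(u)$ is a positive multiple of $-\log u$, $u\log u$ or $-u^q$ with $0<q<1$. In all three cases $\ddot\psi_t$ is positive and nonincreasing, while $u^2\ddot\psi_t(u)$ is nondecreasing.

Let $b_1$ and $b_2$ collect the terms with $\delta_t>0$ and $\delta_t<0$ respectively. Lemma 3.1 applies to $b_1$ with $\varphi=\alpha^2/2$. It applies to $b_2$ with $\varphi=-\log(\bar\alpha-\alpha)$, since

$$(\bar\alpha-\alpha)^2\,\ddot b_2(\alpha)=\sum_{\delta_t<0}\Big(\frac{\bar\alpha-\alpha}{z_t-\alpha}\Big)^2\cdot u_t^2\ddot\psi_t(u_t)$$

is a sum of products of positive nonincreasing functions of $\alpha$. If $\kappa_1,\kappa_2$ are the resulting constants, then (3.2) majorizes $f$ for $m^j=m_p+\mu\kappa_1$ and $\gamma^j=\mu\kappa_2/(\bar\alpha-\alpha^j)$. These are the parameters of [2, Table 3.1].

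## 4. Analysis of the stepsize

The two standing assumptions are those of [2], except that the Lipschitz bound is needed only on the level set itself.

**ASSUMPTION 4.1.** *The set $\mathcal L_0=\{x\in\mathcal C\mid F(x)\le F(x_0)\}$ is bounded, and for some $L>0$,*

$$\|\nabla F(x)-\nabla F(x')\|\le L\|x-x'\|,\qquad \forall x,x'\in\mathcal L_0 .$$

**ASSUMPTION 4.2.** *There are constants $0<\nu_1\le\nu_2$ such that, in every line search and for $0\le j<J$,*

$$\nu_1\|d\|^2\le\ddot h^j(\alpha^j)=w^j(\alpha^j)\le\nu_2\|d\|^2 .$$

By Assumption 4.1, $\|\nabla F\|$ is bounded on $\mathcal L_0$ by some $G>0$. By (1.2), the closure of $\mathcal L_0$ therefore misses $\partial\mathcal C$. Thus $\mathcal L_0$ is compact, and there is $\rho>0$ such that every ball of radius $\rho$ centered in $\mathcal L_0$ lies in $\mathcal C$. Set

$$M=\max\{\nu_2,\,G/\rho\},\qquad K=(1+L/\nu_1)^J-1 .$$

**4.1. Decrease of the criterion and length of the step.** Both quantities are controlled by the slope of $F$ along $d$.

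**PROPERTY 4.1.** *Let Assumptions 4.1 and 4.2 hold, let $x\in\mathcal L_0$, and let $p=-\nabla F(x)^Td/\|d\|>0$. Then*

$$F(x)-F(x+\alpha^Jd)\ge\frac{p^2}{4M},\qquad L\,\alpha^J\|d\|\le Kp .\tag{4.1}$$

*Proof.* Rescaling $d$ preserves the form (3.2), Assumption 4.2 and the points $x+\alpha^jd$. We may therefore take $\|d\|=1$, so that $\dot f(0)=-p$, $p\le G$ and $\bar\alpha\ge\rho$.

The trial step $s=p/(2M)$ satisfies $s\le\rho/2\le\bar\alpha/2$. Hence $w^0\le2w^0(0)\le2M$ on $[0,s]$. Using (3.4) and integrating (3.3), we get

$$f(\alpha^J)\le h^0(\alpha^1)\le h^0(s)\le f(0)-ps+Ms^2=f(0)-\frac{p^2}{4M}.$$

By (3.4), every point $x+\alpha^jd$ lies in $\mathcal L_0$, so $-\dot f(\alpha^j)\le p+L\alpha^j$. If $\alpha^{j+1}>\alpha^j$, then $w^j(\alpha^{j+1})\ge\nu_1$, and the equation $\dot h^j(\alpha^{j+1})=0$ gives

$$\nu_1(\alpha^{j+1}-\alpha^j)\le p+L\alpha^j .$$

This inequality is trivial if $\alpha^{j+1}\le\alpha^j$. Thus $p+L\alpha^{j+1}\le(1+L/\nu_1)(p+L\alpha^j)$ for every $j$, and so $p+L\alpha^J\le(1+K)p$. □

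**4.2. Armijo condition and lower bound.** Although we shall not use them, the Armijo condition and the stepsize lower bound of [2, §4.3] follow, with different constants. Combining the two inequalities (4.1) gives

$$f(\alpha^J)\le f(0)+\sigma\,\alpha^J\dot f(0),\qquad \sigma=\frac{L}{4MK}\in\Big(0,\frac14\Big].$$

Moreover, by convexity of $h^j$, we have $f\le h^j\le f(0)$ between $\alpha^j$ and $\alpha^{j+1}$. The segment from $x$ to $x+\alpha^Jd$ therefore lies in $\mathcal L_0$, and $-\dot f\le(1+K)p\|d\|$ on $[0,\alpha^J]$. Integrating and using (4.1) gives

$$\alpha^J\ge\frac{-\nabla F(x)^Td}{4M(1+K)\|d\|^2}.$$

## 5. Convergence results

From now on, $\alpha_k$ is given by (3.1) with a fixed $J\ge1$. Let $\theta_k$ be the angle between $d_k$ and $-g_k$, and write

$$p_k=-g_k^Td_k/\|d_k\|=\|g_k\|\cos\theta_k,\qquad y_k=g_{k+1}-g_k .$$

We also allow $d_k=0$, in which case $x_{k+1}=x_k$ and $p_k=0$. The algorithm stops if $g_k=0$, so we consider only sequences with $g_k\ne0$ for all $k$.

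**5.1. Zoutendijk condition.** The following property is all that the main theorem requires of the stepsize.

**PROPERTY 5.1.** *Under Assumptions 4.1 and 4.2, the iterates remain in $\mathcal L_0$, and*

$$\sum_kp_k^2<\infty,\qquad \|y_k\|\le Kp_k .\tag{5.1}$$

*Proof.* The first inequality of (4.1) shows that $F(x_k)$ is nonincreasing, and sums to $\sum_kp_k^2\le4M\,(F(x_0)-\min_{\mathcal L_0}F)$. The second gives $\|y_k\|\le L\|x_{k+1}-x_k\|\le Kp_k$. □

**5.2. Gradient related directions.** The directions are *gradient related* if, along every subsequence on which $x_k$ converges to a nonstationary point, $d_k$ is bounded and $\limsup g_k^Td_k<0$.

**THEOREM 5.1.** *Under Assumptions 4.1 and 4.2, if the directions are gradient related, then $\lim\|g_k\|=0$.*

*Proof.* Otherwise, by compactness of $\mathcal L_0$, a subsequence of $\{x_k\}$ converges to a nonstationary point. Along it $\liminf p_k>0$, contrary to (5.1). □

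**5.3. Conjugate gradient directions.** The algorithm of [2] is

$$v_0=-g_0,\qquad v_k=-g_k+\beta_kd_{k-1},\qquad d_k=-\operatorname{sign}(g_k^Tv_k)\,v_k .\tag{5.2}$$

If $g_k^Tv_k=0$, then $d_k=0$. The value of $\beta_{k+1}$ is then immaterial, and the method restarts with $d_{k+1}=-g_{k+1}$.

The two-parameter family is defined, for $\mu_k\in[0,1]$ and $\omega_k\in[0,1-\mu_k]$, by

$$\beta_k=\frac{g_k^Ty_{k-1}}{D_k},\qquad D_k=(1-\mu_k-\omega_k)\|g_{k-1}\|^2+\omega_k\,(-d_{k-1}^Tg_{k-1})+\mu_k\,d_{k-1}^Ty_{k-1}.\tag{5.3}$$

The choices $(\mu_k,\omega_k)=(0,0)$, $(0,1)$ and $(1,0)$ give PRP, LS and HS. When $\mu_k\neq0$ is allowed, strong convexity is assumed in the following form.

**ASSUMPTION 5.1.** *For some $\lambda>0$,*

$$(\nabla F(x)-\nabla F(x'))^T(x-x')\ge\lambda\|x-x'\|^2,\qquad\forall x,x'\in\mathcal L_0 .$$

We argue by contradiction. If $\liminf\|g_k\|>0$, there is $\varepsilon>0$ such that

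$$\|g_k\|\ge\varepsilon,\qquad\forall k.\tag{5.4}$$

**LEMMA 5.1.** *Let Assumptions 4.1 and 4.2 hold, and let the $\beta_k$ in (5.2) be arbitrary real numbers. Then (5.4) implies $\|d_k\|\to\infty$.*

*Proof.* By (5.1), $p_k\to0$. Since $d_k=0$ implies $p_{k+1}=\|g_{k+1}\|\ge\varepsilon$, we have $d_k=\pm v_k\ne0$ for all large $k$. Taking the inner product of $v_k$ with $g_k$ gives

$$\|g_k\|^2=(g_{k-1}+y_{k-1})^T(\beta_kd_{k-1})-g_k^Tv_k .\tag{5.5}$$

For large $k$, we have $\|\beta_kd_{k-1}\|=\|v_k+g_k\|\le\|d_k\|+G$. Hence, by (5.1),

$$\varepsilon^2\le\big((1+K)p_{k-1}+p_k\big)\,\big(\|d_k\|+G\big).$$

The first factor tends to zero, so the second tends to infinity. □

The main theorem follows.

**THEOREM 5.2.** *Let Assumptions 4.1 and 4.2 hold. Suppose that $\mu_k=0$ for all $k$, or that Assumption 5.1 holds. Then algorithm (5.2)–(5.3) satisfies $\liminf\|g_k\|=0$.*

*Proof.* Suppose (5.4), and take $k$ large enough that $d_k\neq0$. By (5.1) and Lemma 5.1,

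$$\frac{\|y_k\|}{\|g_k\|^2}\le\frac{Kp_k}{\varepsilon^2}\to0,\qquad \frac{\|y_k\|}{-d_k^Tg_k}\le\frac{K}{\|d_k\|}\to0 .$$

Under Assumption 5.1, we have $d_k^Ty_k\ge\lambda\alpha_k\|d_k\|^2>0$ and $\|y_k\|\le L\alpha_k\|d_k\|$, so also

$$\frac{\|y_k\|}{d_k^Ty_k}\le\frac{L}{\lambda\|d_k\|}\to0 .$$

Now $D_{k+1}$ is a convex combination of the three left-hand denominators, or of the first two when all $\mu_k$ vanish. It is at least the smallest of those involved, so

$$|\beta_{k+1}|\le G\,\|y_k\|/D_{k+1}\to0 .$$

Thus $\|d_{k+1}\|\le G+\frac12\|d_k\|$ for large $k$. The directions are then bounded, which contradicts Lemma 5.1. □

We turn to the remaining formulas,

$$\beta_k^{\rm PRP+}=\max\Big\{\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},0\Big\},\qquad \beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}} .$$

The DY method is defined only if $d_{k-1}^Ty_{k-1}\ne0$ whenever $d_{k-1}\neq0$. This is implicit in [2], and it is automatic for strictly convex $F$.

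For these three formulas, [2, Th. 5.3] makes the next assumption and, in the DY case, also assumes convexity. We need these two hypotheses only to show that the sign correction in (5.2) is never active.

**ASSUMPTION 5.2.** *In every line search, $\dot f\le\dot h^j$ on $[\alpha^j,\bar\alpha)$ for $0\le j<J$.*

**THEOREM 5.3.** *Let Assumptions 4.1 and 4.2 hold. Consider (5.2) with the PRP+ formula, the FR formula, or the DY formula provided it is defined.*

*(i) We have $\liminf\|g_k\|=0$.*

*(ii) Suppose in addition that Assumption 5.2 holds and, for DY, that $F$ is convex on a neighborhood of $\mathcal L_0$. Then $d_k=-g_k+\beta_kd_{k-1}$ for all $k\ge1$, so (i) also holds for the recurrence without sign correction.*

*Proof.* (i) The proof of Theorem 5.2 uses only an upper bound on $|\beta_k|$, so it covers PRP+.

For FR and DY, suppose (5.4). By Lemma 5.1 and (5.1), we can choose $N$ such that $d_k\ne0$ for $k\ge N$ and $\sum_{k>N}\cos^2\theta_k\le3/4$. Then

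$$\prod_{k>N}\sin^2\theta_k\ge1-\sum_{k>N}\cos^2\theta_k\ge\frac14 .$$

Projecting $v_k=-g_k+\beta_kd_{k-1}$ onto the orthogonal complement of $g_k$ gives $\|d_k\|\sin\theta_k\le|\beta_k|\,\|d_{k-1}\|$. Multiplying these inequalities, we obtain

$$\|d_k\|\le2\,\|d_N\|\,|\beta_{N+1}\cdots\beta_k|,\qquad k>N.\tag{5.6}$$

For FR, the product equals $\|g_k\|^2/\|g_N\|^2$. It is bounded, which contradicts Lemma 5.1.

For DY, substituting $\|g_k\|^2=\beta_kd_{k-1}^Ty_{k-1}$ in (5.5) gives

$$g_k^Tv_k=\beta_k\,g_{k-1}^Td_{k-1}.\tag{5.7}$$

Hence $|\beta_{N+1}\cdots\beta_k|=p_k\|d_k\|/(p_N\|d_N\|)$. Then (5.6) reads $p_k\ge p_N/2>0$, which contradicts (5.1).

(ii) If $\dot f(\alpha^j)\le0$, then $\alpha^{j+1}\ge\alpha^j$ by (3.3), and so $\dot f(\alpha^{j+1})\le\dot h^j(\alpha^{j+1})=0$. By induction $\dot f(\alpha^J)\le0$, that is, $g_k^Td_{k-1}\le0$. Moreover $\beta_k\ge0$, by definition for PRP+ and FR, and by convexity for DY. Hence $g_k^Tv_k\le-\|g_k\|^2<0$ and $d_k=v_k$. □

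## 6. An example with quadratic constraints

The experiment in [2, §6] involves quadratic constraints, which the stepsize bound [2, Property 4.1] does not cover. Consider a problem of this type. Let $P$ be a convex quadratic, let the $c_i$ be strictly concave quadratics with $\mathcal C\neq\emptyset$, and take $B=-\sum_i\log c_i$, a fixed $\mu>0$ and $J=1$.

The set $\mathcal L_0$ is compact and convex, and $\nabla^2F$ is continuous and positive definite on it. Assumptions 4.1 and 5.1 follow.

Along a line through a point of $\mathcal C$, each $c_i$ is a product of two affine factors, so §3.2 applies with $m_p=d^T\nabla^2P\,d$. It gives

$$w^0(0)=m_p+\mu\ddot b_1(0)+\mu\ddot b_2(0)=d^T\nabla^2F(x)\,d,$$

and Assumption 4.2 follows as well. Theorem 5.1 therefore applies to the Newton directions, which are gradient related here. Theorems 5.2 and 5.3(i) apply to all the conjugacy formulas above.

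## Conclusion

With a bounded level set, a Lipschitz gradient on it and uniform bounds on the majorant curvature, the convergence theory of [2] reduces to two facts about the line search. The criterion decreases by at least a multiple of the squared slope, and the step is at most a multiple of the slope. The constraints enter the estimates only through the distance from the level set to the boundary, which is why they need not be linear. The proofs of Theorems 5.2 and 5.3(i) apply equally to any positive stepsizes that keep the iterates in $\mathcal L_0$ and satisfy (5.1).
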